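# Asynchronous Replicator Dynamics for Multi-Standard Quadratic Problems: an Exact Convergence Test

Claude

*Autonomous unpublished manuscript*

---

**Abstract**

In a multi-Standard Quadratic Problem (multi-StQP), a possibly indefinite quadratic form is maximized over a product of simplices. Bomze and Schachinger showed that replicator dynamics lead from every interior point to a KKT point, provided that the blocks are updated simultaneously or cyclically and that the set of fixed points is finite. We drop the finiteness assumption and let the blocks be updated in any order, always from current data. Suppose that the $j$-th sweep through all blocks may take up to $T_j$ steps, where $T_j$ is nondecreasing. Then convergence is guaranteed for all instances and all such orders if and only if $\sum_j \sqrt{T_j}\,j^{-3/2}<\infty$. The tail of this series bounds the error, and this bound is of the best possible order once $T_j$ exceeds a constant. For concave objectives it suffices to update every block infinitely often.

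# 1 Introduction

Multi-standard quadratic optimization problems ask for the largest value of a quadratic form on a product of simplices. They include standard quadratic problems, box-constrained QPs, and the problems behind relaxation labelling [13]. Bomze and Schachinger [4] proposed two monotone interior-point methods for this class: replicator dynamics with simultaneous and with cyclic updates of the blocks. Here we determine how irregular the updates may become before convergence is lost.

To fix notation, let $\Delta_i\subset\mathbb R^{n_i}$, $i\in\{1,\dots,m\}$, be standard simplices with $n_i\ge2$. Put $M=\sum_i n_i$ and $\Lambda=\bigotimes_{i=1}^m\Delta_i\subset\mathbb R^M$. For a symmetric $M\times M$ matrix $Q$, the multi-StQP is

$$\max\left\{q(z)=z^\top Qz : z\in\Lambda\right\}. \tag{1}$$

As in [4], we assume throughout that $Q$ is non-negative with positive diagonal. This is no restriction, since adding a constant to all entries of $Q$ changes $q$ on $\Lambda$ by a constant. Let $I_i$ be the index set of block $i$, and define

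$$\pi_i(z)=\sum_{k\in I_i}z_k(Qz)_k\,,\qquad g_k(z)=(Qz)_k-\pi_i(z)\quad\text{for }k\in I_i\,.$$

Then $z\in\Lambda$ is a KKT point of (1) if and only if $g_k(z)\le0$ for all $k$. The fixed points of both methods in [4] form the set

$$\mathcal F=\{z\in\Lambda: z_kg_k(z)=0\text{ for all }k\}\,.$$

Theorems 2.4 and 2.6 of [4] state that these methods converge to a KKT point from any start in relint $\Lambda$, under the condition

$$\mathcal F\text{ is finite.} \tag{2}$$

In Section 2 we remove (2) and admit unbounded waiting times between the updates of a block. Theorem 2.3 gives convergence and rates under a summability condition on the update order. Theorem 2.5 shows that concave problems need no such condition. In Section 3 we prove that the condition is exact among nondecreasing bounds on the duration of a sweep. For example, waiting times of order $\sqrt t/\ln^{1+\varepsilon}t$ at time $t$ are harmless for every $\varepsilon>0$, whereas order $\sqrt t/\ln t$ can destroy convergence.

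# 2 Asynchronous replicator dynamics

A *schedule* is a sequence of nonempty sets $B[t]\subseteq\{1,\dots,m\}$ of active blocks, $t\ge0$. Given *shifts* $\lambda_i[t]$ in a fixed bounded interval $[0,\bar\lambda]$, consider

$$z_k[t+1]=\begin{cases}z_k[t]\,\dfrac{(Qz[t])_k+\lambda_i[t]}{\pi_i(z[t])+\lambda_i[t]}&\text{if }k\in I_i,\ i\in B[t]\,,\\[2mm] z_k[t]&\text{otherwise.}\end{cases} \tag{3}$$

With all blocks active and zero shifts, (3) is the simultaneous dynamics of [4]. The sequential dynamics of [4] results from activating single blocks cyclically, with

$$\lambda_1=\sum_{j>1}(x^1)^\top R_{1j}x^j\,,\qquad \lambda_i=\sum_{j<i}(x^i)^\top R_{ij}x^j\quad\text{for }i>1\,.$$

Here $x^i$ and $R_{ij}$ are the blocks of the current point and of $Q$.

Below, $c$ and $C$ denote positive constants which may change from line to line. We begin with a quantitative form of the Baum–Eagon inequality [1], obtained by the logarithmic argument familiar from [2].

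**Theorem 2.1** *For every schedule and every $z[0]\in\Lambda$,*

*(a) dynamics (3) is well defined, remains in $\Lambda$, and preserves the support of $z[0]$;*

*(b) with $C$ depending only on the instance and on $\bar\lambda$,*

$$\|z[t+1]-z[t]\|^2+\sum_{i\in B[t]}\sum_{k\in I_i}z_k[t]\,g_k(z[t])^2\le C\big(q(z[t+1])-q(z[t])\big)\,; \tag{4}$$

*(c) if $z[0]\in\operatorname{relint}\Lambda$, every block is active infinitely often, and $z[t]\to\bar z$, then $\bar z$ is a KKT point.*

**Proof.** On $\Lambda$ we have $(Qz)_k\ge Q_{kk}z_k$, and hence $\pi_i(z)\ge\min_kQ_{kk}/M>0$. As (3) preserves block sums, (a) follows.

For (b), write $z=z[t]$, restrict all sums to its support, and put $a_k=z_k[t+1]/z_k$. These ratios lie in $(0,\bar a]$ for a constant $\bar a\ge1$. From $a_ka_l-1\ge\ln a_k+\ln a_l$ we get

$$q(z[t+1])-q(z)=\sum_{k,l}Q_{kl}z_kz_l(a_ka_l-1)\ge2\sum_kz_k(Qz)_k\ln a_k\,.$$

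Inactive blocks contribute zero to the last sum. In an active block, $(Qz)_k=(\pi_i+\lambda_i)a_k-\lambda_i$ and $\sum_{k\in I_i}z_k(a_k-1)=0$. On $(0,\bar a]$ we have $\ln a\le a-1$ and $a\ln a\ge a-1+(a-1)^2/(2\bar a)$. Therefore

$$\sum_{k\in I_i}z_k(Qz)_k\ln a_k\ge\frac{\pi_i+\lambda_i}{2\bar a}\sum_{k\in I_i}z_k(a_k-1)^2\,.$$

Since $a_k-1=g_k(z)/(\pi_i+\lambda_i)$ and $z_k^2\le z_k$, this proves (4).

Assertion (c) follows as in [4, Theorem 2.3]. If $g_k(\bar z)>0$, then all sufficiently late updates of $z_k$ multiply it by at least some fixed factor greater than one. This contradicts $0<z_k[t]\le1$. □

Thus $q(z[t])$ increases to a limit $q_\infty$. By (4) and the Cauchy–Schwarz inequality,

$$\sum_{s\le t<s'}\|z[t+1]-z[t]\|\le C\sqrt{(s'-s)\big(q(z[s'])-q(z[s])\big)}\,. \tag{5}$$

### 2.1 Indefinite objectives

Suppose that time is divided at $0=t_0<t_1<\cdots$ so that every block is active at least once in each interval $\{t_{j-1},\dots,t_j-1\}$. We call this interval the $j$-th *sweep* and denote its length by $L_j=t_j-t_{j-1}$. A schedule *obeys* a sequence $(T_j)$ of positive integers if it has such a division with $L_j\le T_j$ for all large $j$.

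Within a sweep, different blocks see the gradient at different points. The next estimate separates this discrepancy, $\ell$, from the degeneracy at the boundary of $\Lambda$, measured by $\sigma$. It rests on Hoffman's bound [8]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation, and the constant depends only on the coefficient matrix. Applying this bound face by face is a technique of [11, 16].

**Theorem 2.2** *The set $V=q(\mathcal F)$ is finite. Moreover, there is a constant $C$ such that, whenever $z\in\Lambda$, $\gamma\in\mathbb R^M$ and $\ell,\sigma\ge0$ satisfy*

$$|\gamma_k-g_k(z)|\le\ell\quad\text{and}\quad z_k\gamma_k^2\le\sigma^3\quad\text{for all }k\,,$$

*we have $\operatorname{dist}(q(z),V)\le C(\ell+\sigma)^2$.*

**Proof.** For $S\subseteq\{1,\dots,M\}$, let $\mathcal F_S$ be the polytope of all $w\in\Lambda$ with

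$$w_k=0\ \text{ for }k\notin S\,,\qquad(Qw)_k=(Qw)_l\ \text{ for }k,l\in S\cap I_i\text{ and all }i\,. \tag{6}$$

Then $\mathcal F=\bigcup_S\mathcal F_S$. For $w,w'\in\mathcal F_S$, the vector $w-w'$ is supported on $S$ and has zero block sums. Hence $q(w)-q(w')=(w-w')^\top Q(w+w')=0$, and $V$ is finite.

Now put $r=\ell+\sigma$ and $S=\{k:z_k>\sigma\}$. For $k\in S$ we have $|\gamma_k|\le\sigma$, so that $|g_k(z)|\le r$. Thus $z$ violates (6) by at most $2r$.

If $\mathcal F_S$ is empty, compactness of $\Lambda$ bounds $r$ below by a positive constant, and the assertion holds because $q$ is bounded. Otherwise Hoffman's bound yields $w\in\mathcal F_S$ with $\|z-w\|\le Cr$. Then

$$q(z)-q(w)=2(z-w)^\top g(z)-(z-w)^\top Q(z-w)=2\sum_{k\notin S}z_kg_k(z)+O(r^2)\,.$$

For $k\notin S$,

$$z_k|g_k(z)|\le z_k\ell+\sqrt{z_k}\sqrt{z_k\gamma_k^2}\le\sigma\ell+\sigma^2\le r^2\,.$$

As there are only finitely many sets $S$, the result follows. □

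**Theorem 2.3** *Consider any trajectory under (3) whose schedule is divided into sweeps.*

*(a) If $\sum_j1/L_j=\infty$, then some accumulation point belongs to $\mathcal F$.*

*(b) If $t_j=o(j^2)$, then all accumulation points belong to $\mathcal F$, and*

$$q_\infty-q(z[t_j])\le Cj^{-2}\,. \tag{7}$$

*If also (2) holds, the trajectory converges.*

*(c) If*

$$\sum_j\sqrt{t_j}\;j^{-2}<\infty\,, \tag{8}$$

*then, whether or not (2) holds, the trajectory has finite length and converges to a point $\bar z\in\mathcal F$. This is a KKT point if $z[0]\in\operatorname{relint}\Lambda$. Moreover, (7) holds, and*

$$\|z[t]-\bar z\|\le C\sum_{l\ge j}\sqrt{t_l}\;l^{-2}\quad\text{for all }j\ge1,\ t\ge t_j\,. \tag{9}$$

*The constants may depend on the trajectory.*

**Proof.** Put $\varepsilon_j=q_\infty-q(z[t_j])$ and $\delta_j=\varepsilon_{j-1}-\varepsilon_j$. Fix $j$ and let $z=z[t_{j-1}]$. Let $s_i$ be the first time in sweep $j$ at which block $i$ is active, and put $\gamma_k=g_k(z[s_i])$ for $k\in I_i$. Then $z_k[s_i]=z_k$. By (4), (5) and Lipschitz continuity of $g$,

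$$z_k\gamma_k^2\le C\delta_j\,,\qquad|\gamma_k-g_k(z)|\le C\sqrt{L_j\delta_j}\,. \tag{10}$$

In particular, $z_kg_k(z)^2\le CL_j\delta_j$. Since $\sum_j\delta_j<\infty$, the hypothesis of (a) forces $\liminf_jL_j\delta_j=0$, and compactness gives (a).

In case (b), we have $\sum_{j\le J}1/L_j\ge J^2/t_J\to\infty$. So $q_\infty\in V$ by (a). As $V$ is finite, $\operatorname{dist}(q(z[t_{j-1}]),V)=\varepsilon_{j-1}$ for large $j$. Theorem 2.2 and (10) now give

$$\sqrt{\varepsilon_{j-1}}\le C\big(\sqrt{L_j\delta_j}+\delta_j^{1/3}\big)\,.$$

Sum over $J<j\le2J$. Monotonicity of $\varepsilon_j$ and Hölder's inequality yield

$$J\sqrt{\varepsilon_{2J}}\le C\big(\sqrt{t_{2J}\,\varepsilon_J}+J^{2/3}\varepsilon_J^{1/3}\big)\,.$$

In terms of $\omega_J=J\sqrt{\varepsilon_J}$, this implies for large $J$ that

$$\omega_{2J}\le2C\Big(\frac{\sqrt{t_{2J}}}{J}\,\omega_J+\omega_J^{2/3}\Big)\le\tfrac12\,\omega_J+C'\,.$$

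Hence $\omega_J$ is bounded along the powers of two, and (7) follows by monotonicity.

Consequently $L_j\delta_j\le t_j\varepsilon_{j-1}\to0$. By (5), the distance travelled within sweep $j$ tends to zero. By (10), all accumulation points then lie in $\mathcal F$. Since the steps tend to zero, the set of accumulation points is connected, so it is a singleton under (2).

In case (c), we have $\sqrt{t_j}/j\le\sum_{l\ge j}\sqrt{t_l}\,l^{-2}\to0$, so (b) applies. By (5) and (7), the length of the trajectory between times $t_J$ and $t_{2J}$ is at most

$$C\,\frac{\sqrt{t_{2J}}}{J}\le C'\sum_{2J\le l<4J}\sqrt{t_l}\;l^{-2}\,.$$

Summing over $J=j,2j,4j,\dots$ gives finite length and (9). Theorem 2.1(c) completes the proof. □

If a schedule obeys a nondecreasing sequence $(T_j)$, then $t_j=O(jT_j)$. Hence (8) follows from

$$\sum_j\sqrt{T_j}\;j^{-3/2}<\infty\,, \tag{11}$$

and the error in (9) is $O\big(\sum_{l\ge j}\sqrt{T_l}\,l^{-3/2}\big)$. In particular, both dynamics of [4] converge without assumption (2).

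**Remark 2.1** *Suppose that from each time $t\ge2$, every block becomes active within $O(\sqrt t/\ln^{1+\varepsilon}t)$ steps, where $\varepsilon>0$. Ending each sweep as early as possible gives $t_j=O(j\sqrt{t_j}/\ln^{1+\varepsilon}t_j)$. Since $t_j\ge j$, condition (8) holds.*

*For random schedules, (8) holds almost surely if $\sup_j\mathbb E\,L_j^\rho<\infty$ for some $\rho\in(\frac12,1]$. Indeed, $t_j^\rho\le\sum_{l\le j}L_l^\rho$, so Jensen's inequality gives $\mathbb E\sqrt{t_j}=O(j^{1/(2\rho)})$. Neither independence nor finite means are needed.*

For $m=1$, convergence without (2) is classical [10, 12], and [12] also gives the error bound $O(t^{-1/2})$. Rates for related interior-point methods on QPs appear in [16, 3]. Chen and So [5] recently studied iterate convergence of the Bregman projected gradient method through a scaled Kurdyka–Łojasiewicz inequality. These methods update all variables at once. For nonconvex block methods of proximal type, Xu and Yin [17] prove iterate convergence under a Kurdyka–Łojasiewicz condition when the sweeps have bounded length. Convergence for bounded sweeps is thus in line with existing theory. What Theorem 2.3 adds is the range of unbounded sweeps, up to the exact threshold. The condition in part (a) is the quasi-cyclic rule introduced for convex problems in [15].

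### 2.2 Concave objectives

For concave $q$ we need no information on the sweeps. The reason is the following fact about linear recursions. Related finite-variation results are known for products of relaxed projections [6] and for consensus dynamics [7]. The induction over subsystems below is in the spirit of [6].

**Theorem 2.4** *Let $G$ be a positive semidefinite $n\times n$ matrix. Let $W_t$ be non-negative diagonal matrices with spectral norm $\|W_t^{1/2}GW_t^{1/2}\|\le\frac32$, and let $y_{t+1}=y_t-GW_ty_t$.*

*(a) If $y_0\in\operatorname{range}G$, then $\sum_t\|W_ty_t\|_1\le C\|y_0\|_\infty$, where $C$ depends only on $G$.*

*(b) For any $y_0$, if $\sum_ty_t^\top W_ty_t<\infty$, then $\sum_t\|W_ty_t\|_1<\infty$.*

**Proof.** A superscript $S$ denotes the subvector or principal submatrix indexed by $S$. Factorizing $G=F^\top F$ shows that $(Gw)^S\in\operatorname{range}G^S$ for all $w$. The norm hypothesis is inherited by principal submatrices.

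Suppose that a time $s$ and a number $\delta>0$ have the following property:

$(*)$ For every nonempty $S$ with $\|y_s^S\|_\infty<\delta$, assertion (a) holds for $G^S$, and $y_s^S\in\operatorname{range}G^S$.

We claim that there is $s'\in(s,\infty]$ for which

$$U=\sum_{s\le t<s'}\|W_ty_t\|_1\quad\text{and}\quad E=\sum_{s\le t<s'}y_t^\top W_ty_t$$

satisfy

$$U\le C(\delta+E/\delta)\,,\qquad\text{and}\qquad E\ge c\,\delta^2\ \text{ if }s'<\infty\,, \tag{12}$$

with constants depending only on $G$.

Let $\theta\in(0,1)$ be a constant to be chosen. One of the $n+1$ intervals $[\theta^{r+1}\delta,\theta^r\delta)$, $0\le r\le n$, contains no modulus of a coordinate of $y_s$. Write it as $[\theta\mu,\mu)$, and let $S$ index the coordinates of modulus less than $\theta\mu$. Let $s'$ be the first later time at which a coordinate outside $S$ has modulus less than $\mu/2$, with $s'=\infty$ if there is none.

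The coordinates outside $S$ contribute at most $2E/\mu$ to $U$. The others satisfy

$$y_{t+1}^S=y_t^S-G^SW_t^Sy_t^S+f_t\,,\qquad f_t\in\operatorname{range}G^S\,,\qquad\sum_{s\le t<s'}\|f_t\|_\infty\le CE/\mu\,.$$

By linearity, $y^S$ is a sum of solutions of the homogeneous recursion, started from $y_s^S$ at time $s$ and from each $f_t$ at time $t+1$. Applying (a) to each of them gives $U\le C'(\theta\mu+E/\mu)$, with $C'$ independent of $\theta$.

If $s'<\infty$, then $\mu/2\le\|y_{s'}-y_s\|_\infty\le U\max_{k,l}|G_{kl}|$. Choosing $\theta$ with $\theta C'\max_{k,l}|G_{kl}|\le\frac14$, we obtain $E\ge c\mu^2$. Since $\theta^n\delta\le\mu\le\delta$, the claim follows.

We prove (a) by induction on $n$. All $y_t$ lie in $\operatorname{range}G$. Let $G^+$ be the pseudoinverse. Then $\Phi_t=y_t^\top G^+y_t$ lies between two positive multiples of $\|y_t\|_\infty^2$, and

$$\Phi_t-\Phi_{t+1}=2y_t^\top W_ty_t-y_t^\top W_tGW_ty_t\ge\tfrac12\,y_t^\top W_ty_t\,.$$

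If $y_s$ vanishes, so do all later terms. Otherwise $(*)$ holds with $\delta=\|y_s\|_\infty$, because only proper subsets $S$ qualify (none if $n=1$). As $E\le2\Phi_s$, estimate (12) gives $U\le C\sqrt{\Phi_s}$. It also gives $\Phi_{s'}\le(1-c)\Phi_s$ if $s'<\infty$. Starting at $s=0$, repeating from $s'$, and summing a geometric series proves (a).

For (b), note that $y_t^S$ remains in the affine space $y_0^S+\operatorname{range}G^S$. Choose $\delta>0$ smaller than the $\ell_\infty$-distance from the origin to each of these spaces which does not contain it. Then $(*)$ holds at every time. Each finite interval $[s,s')$ uses at least $c\delta^2$ of the finite sum $\sum_ty_t^\top W_ty_t$. Hence finitely many consecutive intervals cover all times, and (12) gives (b). □

**Theorem 2.5** *If $q$ is concave on $\Lambda$, then*

*(a) for every schedule, every trajectory under (3) has finite length and hence converges;*

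*(b) if $z[0]\in\operatorname{relint}\Lambda$ and every block is active infinitely often, the limit is a global solution of (1).*

**Proof.** Let $A$ have as columns the differences $e_k-e_l$ of unit vectors, for $k<l$ in a common block $I_i$. By concavity, $G=-A^\top QA$ is positive semidefinite. Put $y_t=A^\top Qz[t]$. Let the diagonal entry of $W_t$ for the pair $(k,l)$ be $z_kz_l/(\pi_i+\lambda_i)$, evaluated at time $t$, if $i\in B[t]$, and zero otherwise. Then (3) reads

$$z[t+1]-z[t]=AW_ty_t\,,\qquad\text{so that}\qquad y_{t+1}=y_t-GW_ty_t\,.$$

Also $y_t^\top W_ty_t=\sum_{i\in B[t]}\sum_{k\in I_i}z_kg_k^2/(\pi_i+\lambda_i)$, which is summable by (4). Assertion (a) therefore follows from Theorem 2.4(b), once we verify the norm hypothesis for large $t$.

Let $D$ be diagonal, with entries $z_k/\pi_i$ on active blocks and zero elsewhere. The matrix $AW_tA^\top$ is block diagonal, with active blocks $(\operatorname{Diag}(x^i)-x^i(x^i)^\top)/(\pi_i+\lambda_i)$ and all other blocks zero. So $D-AW_tA^\top$ is positive semidefinite. Thus $AW_t^{1/2}=D^{1/2}Y$ with $\|Y\|\le1$, and

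$$\|W_t^{1/2}GW_t^{1/2}\|\le\|D^{1/2}QD^{1/2}\|\,.$$

We compare $D$ with the diagonal scaling used in [9], namely $\hat D_{kk}=z_k/(Qz)_k\le1/Q_{kk}$, taken as zero if $z_k=0$. Since $\hat DQz=z$, the Perron–Frobenius theorem on the support of $z$ gives $\|\hat D^{1/2}Q\hat D^{1/2}\|=1$.

On active blocks we have $D_{kk}\le\hat D_{kk}+z_k|g_k|/\pi_i^2$, and the last term tends to zero by (4). The spectral norm is monotone in the entries of non-negative matrices. Hence $\|D^{1/2}QD^{1/2}\|\le1+o(1)$, which proves (a). Assertion (b) follows from Theorem 2.1(c) and concavity. □

# 3 Sharpness of the conditions

We now show that (11) cannot be weakened. Fix any rule which determines shifts in $[0,\bar\lambda]$ from the history of the process, for instance zero shifts. In our examples all $n_i=2$, and one block is active at a time.

Write a block as $(\xi,1-\xi)$, so that $\Lambda$ becomes a cube. Any quadratic polynomial $\varphi$ on this cube equals $q$ up to an additive constant, for some $Q$ with all entries at least one: homogenize by means of $\sum_kz_k=m$, and then add a constant to all entries. An update of the block takes the form

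$$\xi\ \mapsto\ \xi+\eta\,\xi(1-\xi)\,\partial_\xi\varphi\,,\qquad\eta=\frac1{2(\pi_i+\lambda_i)}\in[\eta_0,\tfrac12]\,, \tag{13}$$

where $\eta_0>0$ is a constant.

**Theorem 3.1** *There are an instance with $m=4$ and a constant $T_*$ with the following property. For every nondecreasing sequence $(T_j)$ which is eventually at least $T_*$, there are a schedule obeying $(T_j)$ and a start in relint $\Lambda$ such that*

*(a) $q_\infty-q(z[t_j])\ge cj^{-2}$ for large $j$;*

*(b) if (11) fails, the trajectory does not converge;*

*(c) if (11) holds, its limit satisfies $\|z[t_j]-\bar z\|\ge c\sum_{l\ge j}\sqrt{T_l}\,l^{-3/2}$ for large $j$.*

**Proof.** For $(x,y,u,v)\in[0,1]^4$ put

$$s=x+y-1\,,\qquad d=x-y\,,\qquad p=u-v\,,\qquad\varphi=sp-uv\,.$$

Then $\partial_x\varphi=\partial_y\varphi=p$, $\partial_u\varphi=s-v$ and $\partial_v\varphi=-s-u$. We let $u$ and $v$ decay while the sign of $p$ oscillates. Updating mainly $x$ for one sign and mainly $y$ for the other will keep $s$ small and make $d$ drift.

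For $0<h\le\frac14$ consider the region

$$\mathcal R(h):\qquad h/2\le u,v\le2h\,,\qquad|s|\le h/4\,,\qquad|d|\le\tfrac12\,.$$

By (13), there are constants $0<\alpha\le\beta$, independent of $h$, such that in $\mathcal R(h)$:

- an update of $u$ or $v$ lowers that variable by an amount in $[\alpha h^2,\beta h^2]$;
- an update of $x$ or $y$ adds $\theta p$ to that variable, with $\theta\in[\alpha,\beta]$.

Put $K=\lceil\beta/\alpha\rceil$ and $b=(K+1)\beta$. Select one of $x,y$ as the *carrier*, and an integer $\tau\ge1$. A *positive sweep* updates $u$ once, then $v$ exactly $K+1$ times, then the carrier $\tau$ times, and finally the remaining variable once. A *negative sweep* interchanges the roles of $u$ and $v$. Both have length $K+\tau+3$. Within $\mathcal R(h)$, a sweep lowers each of $u,v$ by an amount in $[\alpha h^2,bh^2]$. It moves $p$ in the direction of its sign, by an amount in the same interval.

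Call a point *admissible* if, with $h=u$,

$$0<h\le h_0\,,\qquad|p|\le2bh^2\,,\qquad|s|\le h/8\,,\qquad|d|\le\tfrac38\,.$$

The small constant $h_0\le\frac14$ will be chosen last. At such a point choose $\sigma\in\{-1,1\}$ with $\sigma s\le0$. A *stroke* consists of $P>2b/\alpha$ sweeps of sign $\sigma$, followed by sweeps of sign $-\sigma$ until $\sigma p\le0$ at the end of a sweep. The carrier and $\tau$ remain fixed during a stroke.

Assume for the moment that the stroke stays in $\mathcal R(h)$. Let $p_r$ be the value of $p$ while $x$ and $y$ are updated in its $r$-th sweep. Then

$$(\alpha r-2b)h^2\le\sigma p_r\le b(r+2)h^2\quad\text{for }r\le P\,.$$

Afterwards $\sigma p_r$ drops by at least $\alpha h^2$ per sweep and ends in $[-bh^2,0]$. Hence there is $C_1$, depending only on $\alpha$ and $\beta$, such that the stroke has at most $C_1P$ sweeps and

$$\sum_r|p_r|\le C_1P^2h^2,\qquad\sum_r(\sigma p_r)^-\le C_1h^2,\qquad\sum_r(\sigma p_r)^+\ge\big(\tfrac\alpha2P^2-2bP\big)h^2. \tag{14}$$

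Choose an integer $P_0>2b/\alpha$ such that $\frac12\alpha^2P^2-2\alpha bP-\beta C_1\ge\frac14\alpha^2P^2$ for all $P\ge P_0$. Put $\tau_0=\lceil8\beta C_1/\alpha^2\rceil$. For $P\ge P_0$ and $\tau\ge\tau_0$, (14) has three consequences:

- the carrier has net displacement at least $\frac14\alpha^2\tau P^2h^2$ in direction $\sigma$;
- the other one of $x,y$ travels at most $\frac18\alpha^2\tau P^2h^2$;
- together they travel at most $2\beta C_1\tau P^2h^2$.

Now put $\kappa=\min\{1,1/(32\beta C_1)\}$ and require

$$\tau_0\le\tau\le\frac{\kappa}{P_0^2h}\,,\qquad P=\Big\lfloor\sqrt{\kappa/(\tau h)}\Big\rfloor\,. \tag{15}$$

This is possible if $h_0\le\kappa/(P_0^2\tau_0)$. It implies $P_0\le P\le h^{-1/2}$ and $\kappa h/4\le\tau P^2h^2\le\kappa h$. So $s$ and $d$ each travel at most $h/16$, while $u$ and $v$ lose at most $bC_1h^{3/2}$. These upper bounds also apply to any initial part of the stroke whose steps all start in $\mathcal R(h)$. For small $h_0$, induction over the steps therefore shows that the stroke does stay in $\mathcal R(h)$.

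Let $c_1=\alpha^2\kappa/32$. The net changes of $s$ and of $d$ have moduli in $[c_1h,h/16]$. The change of $s$ has sign $\sigma$. The change of $d$ has sign $\sigma$ if the carrier is $x$, and $-\sigma$ if it is $y$. At the end of the stroke,

$$|s|\le\max\{\tfrac18-c_1,\tfrac1{16}\}\,h\,,\qquad|p|\le bh^2\,,\qquad h\big(1-bC_1\sqrt h\big)\le u\le h\,.$$

For small $h_0$, the first three conditions of admissibility thus hold again.

Start at $x=y=\frac12$, $u=v=h_0$. Choose the carriers so that $d$ increases from stroke to stroke until $d\ge\frac14$, then decreases until $d\le-\frac14$, and so on. Then $|d|\le\frac38$ at the end of every stroke, and the process continues forever.

Let stroke $n$ begin after $j_n$ sweeps, with $u=h_n$. The bounds on the decrease of $u$ give

$$\alpha\,(j_{n+1}-j_n)\le\frac1{h_{n+1}}-\frac1{h_n}\le2b\,(j_{n+1}-j_n)\,.$$

Hence $h_n$ is of exact order $1/j_n$. Further, $j_{n+1}-j_n\le C_1h_n^{-1/2}$, so $j_{n+1}\le2j_n$ for large $n$. During the stroke, $uv$ is of exact order $h_n^2$ and $sp=O(h_n^{5/2})$. Thus $-\varphi$ is of exact order $j^{-2}$ at time $t_j$, which proves (a).

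It remains to specify $\tau$. Put $T_*=\tau_0+K+3$, and use in stroke $n$ the value

$$\tau^{(n)}=\max\Big\{\tau_0\,,\ \min\big\{T_{j_n+1}-K-3,\ \lfloor\kappa/(P_0^2h_n)\rfloor\big\}\Big\}\,.$$

This satisfies (15), and the schedule obeys $(T_j)$ by monotonicity. With the nondecreasing sequence $\tilde T_j=\min\{T_j,j\}$, we have $\tau^{(n)}\ge c\,\tilde T_{j_n}$ for large $n$. Also $j_{n+1}-j_n\le C_1(\tau^{(n)}h_n)^{-1/2}$. So for large $n$, stroke $n$ moves $d$ by at least

$$c_1h_n\ \ge\ c\,(j_{n+1}-j_n)\sqrt{\tau^{(n)}}\,h_n^{3/2}\ \ge\ c'\sum_{j_n<l\le j_{n+1}}\sqrt{\tilde T_{\lceil l/2\rceil}}\;l^{-3/2}\,.$$

For large $j$, the strokes with $j_n\ge j$ contain all sweeps $l\ge2j$. Keeping only even $l$, we see that the moduli of their net changes of $d$ add up to at least

$$c\sum_{l\ge j}\sqrt{\tilde T_l}\;l^{-3/2}\,. \tag{16}$$

Suppose that (11) fails. If $\tilde T_l=T_l$ eventually, then (16) is infinite. Otherwise $\tilde T_J=J$ for infinitely many $J$. For each of these, the terms with $J\le l<2J$ sum to at least $2^{-3/2}$, so (16) is again infinite. Hence $d$ passes both $\frac14$ and $-\frac14$ infinitely often, which proves (b).

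If (11) holds, then $T_j=o(j)$, so $\tilde T_j=T_j$ eventually. The trajectory converges by Theorem 2.3, so all late strokes move $d$ in the same direction. The stroke in progress at time $t_j$ contributes $O(1/j)$. This is negligible against (16), which is at least $cj^{-1/2}$. This proves (c). □

In the above instance $\mathcal F$ is infinite. However, slightly longer sweeps destroy convergence even under (2). The next example is reminiscent of Powell's cycling example for exact coordinate search [14], but here the objective is quadratic and the schedule causes the cycling.

**Theorem 3.2** *There is an instance with $m=3$ which satisfies (2) and has the following property. For every nondecreasing $(T_j)$ with $\sum_j1/T_j<\infty$, there are a schedule obeying $(T_j)$ and a start in relint $\Lambda$ such that the trajectory does not converge and has no accumulation point in $\mathcal F$.*

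**Proof.** On $[0,1]^3$ take

$$\varphi=u\big(x-\tfrac23\big)+v\big(\tfrac13-x\big)+\tfrac15x\,,\qquad p=\partial_x\varphi=u-v+\tfrac15\,.$$

At a fixed point, $0<u<1$ forces $x=\frac23$, while $0<v<1$ forces $x=\frac13$, and $0<x<1$ forces $p=0$. It follows that $\mathcal F$ is finite and contains no interior point.

In $[\frac14,\frac34]^3$, an update adds $\theta\,\partial_\xi\varphi$ to $\xi$, where $\theta\in[\alpha,\frac18]$ for a constant $\alpha>0$. Let positive numbers $b_j$ satisfy

$$b_j/2\le b_{j+1}\le b_j\,,\qquad\sum_jb_j\le\tfrac1{100}\,. \tag{17}$$

Start at $x=\frac12$, $u=\frac25+b_1$, $v=\frac35$. Sweep $j$ begins with $b_j\le p\le2b_j$ and $\frac13<x\le\frac12$, and has four parts.

1. Update $x$ until $x\ge\frac23-b_j$. The increments lie in $[\alpha b_j,b_j/4]$, so we end with $\frac23-x\in[\frac34b_j,b_j]$.
2. Update $u$ until $p\le-b_j$. The decrements lie in $[\frac34\alpha b_j,b_j/8]$, so we end with $p\in[-2b_j,-b_j]$.
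3. Update $x$ until $x\le\frac13+b_j$. As in part 1, we end with $x-\frac13\in[\frac34b_j,b_j]$.
4. Update $v$ until $p\ge b_{j+1}$. We end with $p\le b_{j+1}+b_j/8\le2b_{j+1}$.

Each of $u,v$ loses at most $4b_j$ in this sweep. By (17), the trajectory stays in $[\frac14,\frac34]^3$, which does not meet $\mathcal F$. The coordinate $x$ accumulates at both $\frac13$ and $\frac23$. The sweep has length at most $C_2/b_j$, where $C_2$ depends only on $\alpha$.

Finally put $b_{j+1}=\max\{b_j/2,\ \min\{b_1,C_2/T_{j+1}\}\}$. The first part of (17) holds because $(T_j)$ is nondecreasing. Moreover,

$$\sum_jb_j\le2b_1+2\sum_j\min\{b_1,C_2/T_j\}\,,$$

and the right-hand side tends to zero with $b_1$. So (17) holds for small $b_1$. For large $j$ we have $b_j\ge C_2/T_j$, so the schedule obeys $(T_j)$. □

A nondecreasing sequence which violates (11) is unbounded. Theorems 2.3, 3.1 and 3.2 therefore combine into two exact tests.

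**Corollary 3.1** *Let $(T_j)$ be a nondecreasing sequence of positive integers. Consider all trajectories under (3) which start in relint $\Lambda$, over all instances (1) and all schedules obeying $(T_j)$.*

*(a) All of them converge to KKT points if and only if $\sum_j\sqrt{T_j}\,j^{-3/2}<\infty$.*

*(b) All of them have an accumulation point in $\mathcal F$ if and only if $\sum_j1/T_j=\infty$.*

If $T_j$ is of order $j/\ln^2j$, then (11) fails, and the sweeps constructed in Theorem 3.1 have lengths of exactly this order. So $t_j$ is of order $j^2/\ln^2j$, and the waiting times are $O(\sqrt t/\ln t)$. Thus $\varepsilon$ cannot be zero in Remark 2.1.

For constant $T_j\ge T_*$, Theorem 3.1(c) shows that the error bound $O(t^{-1/2})$ is attained with bounded sweeps. This lower bound concerns the worst schedule and makes no claim about the two particular schedules of [4].

Two questions remain open. Under (2), convergence is guaranteed for $T_j=o(j)$ and can fail for $T_j$ of order $j\ln^{1+\varepsilon}j$, and we have not located the exact threshold in between. Also, the necessity in Corollary 3.1(a) uses four blocks, so weaker conditions might suffice for indefinite problems with two or three blocks.

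# References

[1] Baum, L.E.; Eagon, J.A.: An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. Bulletin of the American Mathematical Society **73**, 360–363 (1967).

[2] Baum, L.E.; Petrie, T.; Soules, G.; Weiss, N.: A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. Annals of Mathematical Statistics **41**, 164–171 (1970).

[3] Bomze, I.M.; Mertikopoulos, P.; Schachinger, W.; Staudigl, M.: Hessian barrier algorithms for linearly constrained optimization problems. SIAM Journal on Optimization **29**, 2100–2127 (2019).

[4] Bomze, I.M.; Schachinger, W.: Multi-standard quadratic optimization problems. Preprint, ISDS, University of Vienna (theorem numbers refer to this version). Journal version in Computational Optimization and Applications **45**, 237–256 (2010).

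[5] Chen, H.; So, A.M.-C.: On the iterate convergence of Bregman projected gradient method. Preprint, arXiv:2608.05035 (2026).

[6] Güntürk, C.S.; Thao, N.T.: Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. Preprint, arXiv (2019).

[7] Hendrickx, J.M.; Tsitsiklis, J.N.: Convergence of type-symmetric and cut-balanced consensus seeking systems. IEEE Transactions on Automatic Control **58**, 214–218 (2013).

[8] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards **49**, 263–265 (1952).

[9] Lee, D.D.; Seung, H.S.: Algorithms for non-negative matrix factorization. Advances in Neural Information Processing Systems **13**, 556–562 (2001).

[10] Losert, V.; Akin, E.: Dynamics of games and genes: Discrete versus continuous time. Journal of Mathematical Biology **17**, 241–251 (1983).

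[11] Luo, Z.-Q.; Tseng, P.: Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM Journal on Optimization **2**, 43–54 (1992).

[12] Lyubich, Yu.I.; Maistrovskii, G.D.; Ol'khovskii, Yu.G.: Selection-induced convergence to equilibrium in a single-locus autosomal population. Problems of Information Transmission **16**, 66–75 (1980).

[13] Pelillo, M.: The dynamics of nonlinear relaxation labeling processes. Journal of Mathematical Imaging and Vision **7**, 309–323 (1997).

[14] Powell, M.J.D.: On search directions for minimization algorithms. Mathematical Programming **4**, 193–201 (1973).

[15] Tseng, P.; Bertsekas, D.P.: Relaxation methods for problems with strictly convex separable costs and linear constraints. Mathematical Programming **38**, 303–321 (1987).

[16] Tseng, P.; Bomze, I.M.; Schachinger, W.: A first-order interior-point method for linearly constrained smooth optimization. Mathematical Programming **127**, 399–424 (2011).

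[17] Xu, Y.; Yin, W.: A globally convergent algorithm for nonconvex optimization based on block coordinate update. Journal of Scientific Computing **72**, 700–734 (2017).
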